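\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A weak-$L^1$ criterion and matching lower bounds for a Tikhonov regularized inertial primal-dual dynamical system with time scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the inertial primal-dual system of Zhu, Hu and Fang for linearly constrained convex optimization in Hilbert spaces. It has damping $\alpha/t$, extrapolation $\theta t$, time scaling $\beta(t)$, and a Tikhonov parameter $\epsilon(t)$ that decreases to zero. Under the usual scaling condition and for $\theta>1/(\alpha-1)$, we prove that all trajectories of all problems with a saddle point are bounded if and only if $\epsilon(t)\int_{t_0}^t\tau\beta(\tau)\,d\tau$ is bounded. If also $t^2\beta(t)\to+\infty$, the same condition characterizes weak convergence and gives the rates $\mathcal O(1/(t^2\beta(t)))$. It is the weak-$L^1$ form of the known sufficient condition $\int t\beta\epsilon\,dt<+\infty$. We then determine what the product $\beta\epsilon$ alone can guarantee. For $\beta\epsilon=c/t^2$, the known gap estimate $\mathcal O(\ln t/(t^2\beta(t)))$ improves to little-$o$ and no further, and the primal trajectory can be unbounded. These two counterexamples are quadratic problems in $\ell^2$, and their scaling $\beta$ cannot be nondecreasing.
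\end{abstract}

\section{Introduction}
\subsection{Problem statement and motivation}

Let $\mathcal X,\mathcal Y$ be real Hilbert spaces, $A:\mathcal X\to\mathcal Y$ a bounded linear operator with adjoint $A^T$, $b\in\mathcal Y$, and $f:\mathcal X\to\mathbb R$ a convex function with Lipschitz gradient. Consider
\begin{equation}\label{prob}
\min_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad Ax=b,
\end{equation}
with augmented Lagrangian $\mathcal L_\rho(x,\lambda)=f(x)+\ip{\lambda}{Ax-b}+\frac\rho2\|Ax-b\|^2$. We write $S$ for the solution set and $\Omega$ for the set of saddle points. Zhu, Hu and Fang \cite{ZHF} introduced the system
\begin{equation}\label{sys}
\begin{cases}
\ddot x+\frac\alpha t\dot x=-\beta(t)\big(\nabla f(x)+A^T(\lambda+\theta t\dot\lambda)+\rho A^T(Ax-b)+\epsilon(t)x\big),\\
\ddot\lambda+\frac\alpha t\dot\lambda=\beta(t)\big(A(x+\theta t\dot x)-b\big),
\end{cases}
\qquad t\ge t_0>0.
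\end{equation}
Its vector field is Lipschitz in the state, locally uniformly in $t$, so each initial condition gives a unique global $C^2$ solution. The following assumption is in force in all our statements.

\begin{assumption}\label{ass}
We have $\alpha>1$, $\theta>\frac1{\alpha-1}$, $\rho\ge0$ and $\Omega\neq\emptyset$. The pair $(\beta,\epsilon)$ is \emph{admissible}: $\beta>0$ and $\epsilon\ge0$ are $C^1$ functions, $\epsilon$ is nonincreasing with limit zero, and
\begin{equation}\label{sc}
t\dot\beta(t)\le\frac{1-2\theta}{\theta}\beta(t),\qquad t\ge t_0.
\end{equation}
\end{assumption}

These are the basic hypotheses of \cite{ZHF}, except that we exclude $\theta=1/(\alpha-1)$, as does the weak convergence theorem there. From now on $x^*=\mathrm{Proj}_S0$ is the minimal norm solution, and $\lambda^*$ is fixed with $(x^*,\lambda^*)\in\Omega$.

The analysis in \cite{ZHF} is organized around the product $\beta\epsilon$, called there the \emph{rescaled regularization parameter}. Put
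\[
k(t)=t^2\beta(t)\epsilon(t),\qquad K(t)=\int_{t_0}^t\tau\beta(\tau)\epsilon(\tau)\,d\tau .
\]
Three of its results concern us.
\begin{itemize}
\item If $K$ is bounded and $t^2\beta\to+\infty$, the trajectory is bounded, and the gap, the objective residual and the feasibility violation are $\mathcal O(1/(t^2\beta))$. Under further hypotheses the trajectory converges weakly \cite[Theorems 3.1 and 4.2]{ZHF}.
\item If $\beta\epsilon=c/t^2$, $\rho>0$ and $t^2\beta/\ln t\to+\infty$, the gap is $\mathcal O(\ln t/(t^2\beta))$ \cite[Theorem 2.2(ii)]{ZHF}.
\item If $k\to+\infty$ and $\int\beta\epsilon\,dt/t<+\infty$, then $\liminf\|x(t)-x^*\|=0$ \cite[Theorem 5.1]{ZHF}.
\end{itemize}
We ask how far these statements can be improved. The answer involves
\[
\Lambda(t)=\max_{t_0\le r\le t}\ \epsilon(r)\int_{t_0}^r\tau\beta(\tau)\,d\tau\ \le\ K(t),
\]
which is not a function of the product. For the measure $t\beta(t)\,dt$, the number $\sup K$ is the $L^1$ norm of $\epsilon$, and $\sup\Lambda$ is its weak-$L^1$ quasinorm. Under Assumption \ref{ass} we prove the following.
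\begin{enumerate}
\item[(A)] \emph{A given pair $(\beta,\epsilon)$.} The energy is $\mathcal O(1+\Lambda)$. If $\Lambda\to+\infty$ it is $o(\Lambda)$, and no smaller order holds for all problems. So all trajectories of all problems are bounded if and only if $\Lambda$ is bounded. When $t^2\beta\to+\infty$, this also characterizes weak convergence (Theorems \ref{thm:rate}, \ref{thm:weak}, \ref{thm:dual} and Corollary \ref{cor:iff}).
\item[(B)] \emph{A given product with $K\to+\infty$.} The gap and the objective residual are $o(K/(t^2\beta))$, and the feasibility violation is $o(\sqrt K/(t^2\beta))$. No smaller order holds for all admissible pairs with that product. In particular, the logarithm above cannot be removed (Theorem \ref{thm:prod} and Corollary \ref{cor:log}).
\item[(C)] \emph{Strong convergence.} A product with $K\to+\infty$ guarantees $x(t)\to x^*$, for all its admissible pairs and all problems, if and only if $K=\mathcal O(k)$. Otherwise $x(t)$ can be unbounded (Corollary \ref{cor:strong}).
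\end{enumerate}
All our counterexamples are diagonal problems in $\ell^2$. They use the fact that the multiplier is not regularized. In a direction where $A$ is small, the Tikhonov term holds $x$ near zero while $\lambda$ accumulates the constraint violation. A later decrease of $\epsilon$ passes the stored energy to $x$.

\subsection{Related works}
\subsubsection{Unconstrained problems}

Attouch, Chbani and Riahi \cite{ACR} added a Tikhonov term to the equation of Su, Boyd and Cand\`es \cite{SBC} and separated a fast regime from a slow one. The borderline $\epsilon=c/t^2$ was studied by Attouch and L\'aszl\'o \cite{AL}. For this choice and $\beta\equiv1$, Li, He and Xiao \cite{LHX} proved strong convergence and the rate $o(t^{-2})$ when $\alpha>3$, and the rate $o(t^{-2}\ln t)$ when $\alpha=3$. The logarithm in (B) has a different source. It persists for arbitrarily large $\alpha$ and is caused by the constraint (Remark \ref{rem:unc}).

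\subsubsection{Linearly constrained problems}

With $\epsilon\equiv0$, System \eqref{sys} goes back to Zeng, Lei and Chen \cite{ZLC}. Rates and trajectory convergence were obtained by Bo\c t and Nguyen \cite{BN}, by Hulett and Nguyen \cite{HN} with time scaling, and by He, Huang, Xiao and Fang \cite{HHXF}. Regularization of the primal variable alone appears in \cite{ZHF0,ZHF}.

The closest later results are due to Li and Xiao. They obtain strong convergence and an $o(t^{-2})$ gap for $\epsilon=c/t^2$ in two systems with Hessian damping. One is of mixed order and finite dimensional \cite{LX1}. The other is posed in Hilbert spaces and regularizes both variables \cite{LX2}. These works give sufficient conditions. We know of no earlier necessary and sufficient condition for boundedness of \eqref{sys}, and no earlier lower bounds of the type (A)--(C).

Our main estimate compares $x$ with an average of its own future and $\lambda$ with an average of its past. This is a time-varying form of the multiplier idea of Zames and Falb \cite{ZF}. The underlying energy comes from \cite{BN,HN,ZHF}, and the passage from the multiplier to feasibility comes from \cite{HHF}. To pass from $\mathcal O$ to $o$ we use the projection inequality at weak cluster points, as in \cite{LHX,LX2}. Superposing widely separated modes is a standard way to show that a little-$o$ bound is sharp.

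\subsection{Organization}

Section \ref{sec:rate} proves the upper bounds, and Section \ref{sec:conv} treats weak and strong convergence. Section \ref{sec:dual} gives the lower bound for a given pair, and Section \ref{sec:prod} those for a given product. Two auxiliary lemmas are in the Appendix.

\section{Convergence rates}\label{sec:rate}

In the proofs, all functions are regarded as functions of $s=\ln(t/t_0)\ge0$, and a prime denotes $d/ds$. Put $a=\alpha-1$, $\xi=a\theta-1>0$ and
\[
B=t^2\beta,\qquad B_\theta=B-\theta B',\qquad u=\int_0^sB,\qquad U=\theta B(0)+u=\theta B+\int_0^sB_\theta .
\]
Then $k=B\epsilon$, $K=\int_0^sk$ and $\Lambda=\max_{[0,s]}\epsilon u$. Condition \eqref{sc} says that $B_\theta\ge0$. Hence
\begin{equation}\label{basic}
\theta B\le U,\qquad \theta k'\le k,\qquad \theta k\le\theta k(0)+\Lambda .
\end{equation}
The function $g=\mathcal L_\rho(\cdot,\lambda^*)-\mathcal L_\rho(x^*,\lambda^*)$ is convex and nonnegative, and $S=\{x:g(x)=0,\ Ax=b\}$. With
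\[
y=x-x^*,\qquad z=x+\theta x',\qquad w=\lambda-\lambda^*,\qquad \mu=w+\theta w',
\]
System \eqref{sys} reads
\begin{align}
z'+\xi x'&=-\theta B\big(\nabla g(x)+\epsilon x+A^T\mu\big),\label{P}\\
\mu'+\xi w'&=\theta B(Az-b).\label{D}
\end{align}
For $p\in\mathcal X$ and $q\in\mathcal Y$ define
\begin{gather*}
I_p=\tfrac12\|z-p\|^2+\tfrac\xi2\|x-p\|^2,\qquad H_q=\tfrac12\|\mu-q\|^2+\tfrac\xi2\|w-q\|^2,\\
V_p=\theta^2Bg(x)+\tfrac{\theta^2}2k\|x-p\|^2+I_p+H_0 .
\end{gather*}
Finally let
\[
V=V_{x^*},\qquad \mathcal D=\theta B_\theta g(x)+\tfrac{\xi\theta}2(\|x'\|^2+\|w'\|^2),\qquad M=1+k(0)+\Lambda .
\]

\begin{lemma}\label{lem:key}
There is a constant $c_0\ge1$, depending only on $\alpha$ and $\theta$, with the following property. Let $(x,\lambda)$ solve \eqref{sys}, let $0\le s_1<s_2$ and $0<\eta\le1$, and put $C=c_0M(s_2)/\eta$. Then there is $P\in\mathcal X$ such that
\begin{equation}\label{key}
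\frac{V(s_2)}{1+\eta}+\int_{s_1}^{s_2}\mathcal D\le(1+\eta)V(s_1)-\theta C\Big(\ip{x^*}{P}+\frac14\|P\|^2\Big).
\end{equation}
Moreover, $j=\theta k(s_1)/C$ is at most $1$, and $\hat x=x^*+\frac{P+jy(s_1)}{1+j}$ satisfies
\begin{equation}\label{near}
g(\hat x)\le\frac{\epsilon(s_1)}C\max_{[s_1,s_2]}\Phi[g(x)],\qquad
\|A\hat x-b\|\le\frac{\epsilon(s_1)}C\max_{[s_1,s_2]}\|\Phi[Ax-b]\|,
\end{equation}
where $\Phi[\phi](s)=\theta B(s)\phi(s)+\int_{s_1}^sB_\theta\phi$.
\end{lemma}

\begin{proof}
On $[s_1,s_2]$ set
\[
u_1=\int_{s_1}^sB,\qquad d=C-\epsilon u_1,\qquad W=\frac Cd,\qquad \kappa=\frac kd,\qquad \hat\kappa=\frac{\kappa}{1+\theta\kappa}.
\]
We have $\epsilon u_1\le M(s_2)$ and, by \eqref{basic}, $k\le(1+1/\theta)M(s_2)$. So we can fix $c_0$ such that
\begin{equation}\label{large}
\begin{gathered}
d\ge C/2,\qquad \theta\kappa\le\eta,\qquad (3+\xi)\theta\kappa\le\xi/2,\\
\theta d\ge4(3+2\xi),\qquad 4(\theta^2k+1+\xi)\le\eta\theta C .
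\end{gathered}
\end{equation}
Note that $W\ge1=W(s_1)$ and $j=\theta\kappa(s_1)\le1$. From the definitions, $d'\ge-k$ and $\theta k'\le k$, we get
\begin{equation}\label{weights}
\kappa u_1=(W-1)B,\qquad W'\le\kappa W,\qquad \theta\kappa'\le\kappa+\theta\kappa^2,\qquad \theta\hat\kappa'\le\hat\kappa .
\end{equation}

\emph{Step 1: the comparison curve.} For a scalar or vector valued $C^1$ function $\phi$ let
\[
\mathcal P\phi(s)=\int_s^{s_2}\kappa(\tau)e^{-\int_s^\tau\kappa}(\phi+\theta\phi')(\tau)\,d\tau,\qquad
\hat{\mathcal P}\phi=\frac{\mathcal P\phi+\theta\kappa\phi}{1+\theta\kappa}.
\]
Integration by parts gives
\[
(\mathcal P\phi+\theta\kappa\phi)(s)=\theta\kappa(s_2)e^{-\int_s^{s_2}\kappa}\phi(s_2)
+\int_s^{s_2}(\kappa+\theta\kappa^2-\theta\kappa')(\tau)e^{-\int_s^\tau\kappa}\phi(\tau)\,d\tau .
\]
By \eqref{weights} and $\mathcal P1\le1$, the value $\hat{\mathcal P}\phi(s)$ is therefore the integral of $\phi$ against a nonnegative measure of mass at most one. Put
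\[
p=x^*+\mathcal Py,\qquad \hat p=x^*+\hat{\mathcal P}y,\qquad G=g(x),\qquad\Gamma=\mathcal PG,\qquad P=p(s_1)-x^* .
\]
Then $p'=-\kappa(z-p)$, $p(s_2)=x^*$, $\hat p(s_1)=\hat x$ and $x-p=(1+\theta\kappa)(x-\hat p)$. Since $g(x^*)=0$, Jensen's inequality gives
\begin{equation}\label{jensen}
g(\hat p)\le\hat{\mathcal P}G .
\end{equation}
The function $\gamma=C^{-1}\epsilon W\exp(-\int_{s_1}^s\kappa)$ is nonnegative and nonincreasing, and $\Phi[\phi]'=B(\phi+\theta\phi')$. Thus
\[
(1+j)\hat{\mathcal P}\phi(s_1)=(\gamma\Phi[\phi])(s_1)+\int_{s_1}^{s_2}\gamma\,\Phi[\phi]'
=(\gamma\Phi[\phi])(s_2)-\int_{s_1}^{s_2}\gamma'\,\Phi[\phi].
\]
The right side has norm at most $\gamma(s_1)\max\|\Phi[\phi]\|$, and $\gamma(s_1)=\epsilon(s_1)/C$. Taking $\phi=G$ and $\phi=Ax-b$ proves \eqref{near}.

Now take the inner product of \eqref{P} with $W(z-p)$ and integrate. With all integrals over $[s_1,s_2]$, this gives $J_1+J_2+J_3+J_4=0$, where
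\begin{align*}
J_1&=\int W\ip{z'+\xi x'}{z-p},& J_2&=\theta C\int\kappa\ip{x}{z-p},\\
J_3&=\theta\int BW\ip{\nabla g(x)}{z-p},& J_4&=\theta\int BW\ip{\mu}{Az-Ap}.
\end{align*}

\emph{Step 2: the inertial term.} Differentiating $I_p$ along the moving point $p$, we find
\[
\ip{z'+\xi x'}{z-p}=I_p'+\xi\theta\|x'\|^2-\kappa\big(\|z-p\|^2+\xi\ip{x-p}{z-p}\big).
\]
Also $WI_p'\ge(WI_p)'-\kappa WI_p$, and
\[
I_p+\|z-p\|^2+\xi\ip{x-p}{z-p}\le(3+2\xi)\|x-p\|^2+(3+\xi)\theta^2\|x'\|^2 .
\]
By \eqref{large},
\[
J_1\ge I_{x^*}(s_2)-I_{p(s_1)}(s_1)+\frac{\xi\theta}2\int\|x'\|^2-(3+2\xi)\int W\kappa\|x-p\|^2 .
\]

\emph{Step 3: the Tikhonov term.} We have $\kappa\ip{p}{z-p}=-\frac12(\|p\|^2)'$ and
\[
(1+\theta\kappa)\ip{x-p}{z-p}=\|x-p\|^2+\tfrac\theta2(\|x-p\|^2)'.
\]
As $\theta\hat\kappa'\le\hat\kappa$, it follows that
\[
\kappa\ip{x-p}{z-p}\ge\tfrac\theta2\big(\hat\kappa\|x-p\|^2\big)'+\tfrac12\hat\kappa\|x-p\|^2 .
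\]
The number $C\hat\kappa=Wk/(1+\theta\kappa)$ is at most $k$ at $s_1$ and at least $k/(1+\eta)$ at $s_2$. Furthermore $\frac{\theta C}2\hat\kappa\ge\frac{\theta d}4W\kappa\ge(3+2\xi)W\kappa$. Hence
\begin{align*}
J_2\ge{}&\theta C\Big(\ip{x^*}{P}+\frac12\|P\|^2\Big)+\frac{\theta^2(k\|y\|^2)(s_2)}{2(1+\eta)}-\frac{\theta^2}2(k\|x-p\|^2)(s_1)\\
&+(3+2\xi)\int W\kappa\|x-p\|^2 .
\end{align*}

\emph{Step 4: the gradient term.} By convexity and \eqref{jensen},
\[
\ip{\nabla g(x)}{z-p}=\theta G'+(1+\theta\kappa)\ip{\nabla g(x)}{x-\hat p}\ge G+\theta G'-\Gamma .
\]
Since $\Gamma'=-\kappa(G+\theta G'-\Gamma)$ and $\kappa u_1=(W-1)B$,
\[
BW(G+\theta G'-\Gamma)=(\theta BG)'+B_\theta G-(u_1\Gamma)' .
\]
The product $u_1\Gamma$ vanishes at both endpoints. Therefore
\[
J_3\ge\theta^2(BG)(s_2)-\theta^2(BG)(s_1)+\theta\int B_\theta G .
\]

\emph{Step 5: the coupling term.} Let $Y'=BW\mu-\kappa Y$ with $Y(s_1)=0$. The function $q=Y/u_1$ is bounded on $(s_1,s_2]$, and
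\[
Y'=B\big(\mu+(W-1)(\mu-q)\big),\qquad (W-1)q'=\kappa W(\mu-q).
\]
The equations for $Y$ and $p$ give
\[
BW\ip{\mu}{Az-Ap}=\ip{Y'}{Az-b}-\ip{Y}{Ap-b}' ,
\]
and $\ip{Y}{Ap-b}$ vanishes at both endpoints. So \eqref{D} yields
\[
J_4=\int\ip{\mu'+\xi w'}{\mu+(W-1)(\mu-q)} .
\]
Here $\ip{\mu'+\xi w'}{\mu}=H_0'+\xi\theta\|w'\|^2$. As in Step 2, and using $W'\le\kappa W$,
\begin{align*}
(W-1)\ip{\mu'+\xi w'}{\mu-q}\ge{}&\big((W-1)H_q\big)'+(W-1)\xi\theta\|w'\|^2\\
&+\kappa W\big(\|\mu-q\|^2+\xi\ip{w-q}{\mu-q}-H_q\big).
\end{align*}
The last bracket equals $\frac{1+\xi}2\|\mu-q\|^2-\frac{\xi\theta^2}2\|w'\|^2$. The total coefficient of $\|w'\|^2$ is thus $\xi\theta W(1-\theta\kappa/2)\ge\xi\theta/2$. The function $(W-1)H_q$ is nonnegative and tends to zero at $s_1$. Hence
\[
J_4\ge H_0(s_2)-H_0(s_1)+\frac{\xi\theta}2\int\|w'\|^2 .
\]

Adding the four estimates, we obtain
\[
\frac{V(s_2)}{1+\eta}+\int\mathcal D\le V_{x^*+P}(s_1)-\theta C\Big(\ip{x^*}{P}+\frac12\|P\|^2\Big).
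\]
By Young's inequality and \eqref{large},
\[
V_{x^*+P}\le(1+\eta)V+\eta^{-1}(\theta^2k+1+\xi)\|P\|^2\le(1+\eta)V+\tfrac{\theta C}4\|P\|^2 .
\]
This proves \eqref{key}.
\end{proof}

\begin{theorem}\label{thm:rate}
Let $(x,\lambda)$ solve \eqref{sys}, and put
\begin{align*}
\Theta(t)={}&t^2\beta\big(\mathcal L_\rho(x,\lambda^*)-\mathcal L_\rho(x^*,\lambda^*)\big)+t^2\beta\,|f(x)-f(x^*)|+\big(t^2\beta\,\|Ax-b\|\big)^2\\
&+(1+k)\|x-x^*\|^2+\|\lambda-\lambda^*\|^2+t^2\big(\|\dot x\|^2+\|\dot\lambda\|^2\big).
\end{align*}
\begin{itemize}
\item[(i)] $\Theta(t)=\mathcal O(1+\Lambda(t))$.
\item[(ii)] If $\Lambda(t)\to+\infty$, then $\Theta(t)=o(\Lambda(t))$.
\end{itemize}
In particular, $\Theta(t)=o(K(t))$ whenever $K(t)\to+\infty$.
\end{theorem}

\begin{proof}
(i) Take $s_1=0$ and $\eta=1$ in \eqref{key}. Since $\ip{x^*}{P}+\frac14\|P\|^2\ge-\|x^*\|^2$,
\begin{equation}\label{energy}
\frac12V(s)+\int_0^s\mathcal D\le2V(0)+\theta c_0M(s)\|x^*\|^2 .
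\end{equation}
For every choice of $s_1$, equation \eqref{D} gives
\begin{equation}\label{phi}
\Phi[Ax-b]'=\theta^{-1}(\mu+\xi w)' .
\end{equation}
With $s_1=0$, Lemma \ref{lem:A1} applies to $R=\theta B(Ax-b)$ and $n=B_\theta/(\theta B)$. It gives a constant $c$ such that
\begin{equation}\label{feas}
B(s)\|Ax(s)-b\|\le c\Big(1+\max_{[0,s]}\sqrt V\Big).
\end{equation}
Also $|f(x)-f(x^*)|\le g(x)+\|\lambda^*\|\|Ax-b\|$. As $\xi>0$, we conclude that $\Theta=\mathcal O(1+\max_{[0,s]}V)$. Now (i) follows from \eqref{energy}.

(ii) We first refine \eqref{key}, with no assumption on $\Lambda$. The bounds in this paragraph are uniform in $s_1,s_2,\eta$. By \eqref{energy}, $V(s_1)=\mathcal O(C)$. So \eqref{key} shows that $P$ is bounded. Since $k$ and $k\|y\|^2$ are $\mathcal O(C)$ at $s_1$, the vectors $jy(s_1)$ and $\hat x$ are bounded too. By \eqref{energy}--\eqref{feas}, both maxima in \eqref{near} are $\mathcal O(C)$. Thus
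\[
g(\hat x)+\|A\hat x-b\|=\mathcal O(\epsilon(s_1)).
\]
Lemma \ref{lem:A2} gives a function $\delta\ge0$, with $\delta(s_1)\to0$ as $s_1\to+\infty$, such that $\ip{x^*}{\hat x-x^*}\ge-\delta(s_1)$. Substituting $P=(1+j)(\hat x-x^*)-jy(s_1)$ in \eqref{key}, we get
\begin{equation}\label{refined}
\frac{V(s_2)}{1+\eta}\le(1+\eta)V(s_1)+\theta^2k(s_1)\ip{x^*}{y(s_1)}+\frac{2\theta c_0}{\eta}M(s_2)\delta(s_1).
\end{equation}
If $\Lambda\to+\infty$, take $\eta=1$, divide by $M(s_2)$, and let first $s_2$ and then $s_1$ tend to infinity. This gives $V=o(\Lambda)$. As $\Lambda$ is nondecreasing, also $\max_{[0,s]}V=o(\Lambda(s))$.
\end{proof}

\begin{remark}
The three $\mathcal O(1/(t^2\beta))$ rates of \cite[Theorem 3.1]{ZHF} thus need only a bounded $\Lambda$. For $\beta\epsilon=c/t^r$ with $0<r<2$, we obtain $|f(x)-f(x^*)|=o(1/(t^r\beta))$ and $\|Ax-b\|=o(1/(t^{1+r/2}\beta))$. The bound for both quantities in \cite[Theorem 2.2(i)]{ZHF} is $\mathcal O((t^r\beta)^{-1/2})$.
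\end{remark}

\section{Convergence of the trajectory}\label{sec:conv}

When $K$ is unbounded, the perturbation in the usual energy inequality is not integrable. We use \eqref{refined} in its place.

\begin{theorem}\label{thm:weak}
Suppose that $\Lambda$ is bounded and $t^2\beta(t)\to+\infty$. Then every solution of \eqref{sys} converges weakly to a point of $\Omega$. If $K(t)\to+\infty$, the weak limit of $x(t)$ is $x^*$.
\end{theorem}

\begin{proof}
By \eqref{basic}, \eqref{energy} and \eqref{feas}, the functions $k$ and $V$ are bounded, $x'\in L^2$, $g(x)\to0$ and $Ax\to b$. Every weak cluster point of $x$ therefore lies in $S$. Since $\nabla g$ is Lipschitz and $\min g=0$, also $\nabla g(x)\to0$.

\emph{The multiplier.} By \eqref{P},
\[
\theta\big(e^{s/\theta}A^Tw\big)'=-e^{s/\theta}\big(\nabla g(x)+\epsilon x\big)-\frac{e^{s/\theta}}{\theta B}(z+\xi x)' .
\]
The factor $e^{s/\theta}/B$ is nondecreasing and $z+\xi x$ is bounded. After integration by parts, the integral of the last term over $[0,s]$ is $\mathcal O(e^{s/\theta}/B(s))$. Hence $A^Tw\to0$. As $w$ is bounded, its component in $(\ker A^T)^\perp$ tends weakly to zero. By \eqref{D}, its component $w_0$ in $\ker A^T$ solves $w_0''+aw_0'=0$, and so converges. Thus $\lambda$ converges weakly to a point of $\lambda^*+\ker A^T$. Such a point forms a saddle point with every element of $S$.

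\emph{Two inequalities for the primal variable.} Put
\[
E=V+\theta^2k\ip{x^*}{y},\qquad \Delta=B\big(\ip{\nabla g(x)}{y}-g(x)\big)\ge0 .
\]
The function $E$ is bounded. From \eqref{P} and \eqref{D},
\begin{equation}\label{identity}
\begin{split}
E'={}&-\theta\Delta-\theta B_\theta g(x)-\tfrac\theta2k\|y\|^2-\xi\theta(\|x'\|^2+\|w'\|^2)\\
&+\tfrac\theta2(k-\theta k')(\|x^*\|^2-\|x\|^2).
\end{split}
\end{equation}
We have $k-\theta k'\ge0$ and $\liminf\|x\|\ge\|x^*\|$. So there is a function $\delta_1\to0$ such that, for all $s_1\le s_2$,
\begin{equation}\label{window}
E(s_2)+\theta\int_{s_1}^{s_2}\Big(\Delta+\frac k2\|y\|^2\Big)\le E(s_1)+\delta_1(s_1)\big(1+K(s_2)-K(s_1)\big).
\end{equation}

Let $x(s_n)\rightharpoonup x^*+v$ with $s_n\to+\infty$. Since $x'\in L^2$, we may move each $s_n$ by at most one so that also $x'(s_n)\to0$. Put $\varphi=\ip{y}{v}$. As $x^*+v\in S$, we have $Av=0$, and convexity gives $B\ip{\nabla g(x)}{v}\le\Delta$. Hence \eqref{P} implies $(\varphi'+a\varphi)'\ge-\Delta-ck$ for some $c>0$. Integrating twice, we get
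\begin{equation}\label{persist}
a\varphi(s)\ge a\varphi(s_n)-|\varphi'(s_n)|-\int_{s_n}^s(\Delta+ck),\qquad s\ge s_n .
\end{equation}
Here $\varphi(s_n)\to\|v\|^2$ and $\varphi'(s_n)\to0$.

\textbf{Case I: $K$ is bounded.} By \eqref{window}, $\Delta$ is integrable. So \eqref{persist} gives $\liminf\varphi\ge\|v\|^2$. If $x^*+\tilde v$ is any weak cluster point, then $\ip{\tilde v}{v}\ge\|v\|^2$. By symmetry $\ip{v}{\tilde v}\ge\|\tilde v\|^2$. Hence $v=\tilde v$.

\textbf{Case II: $K\to+\infty$.} We first show that $E$ converges. In \eqref{refined}, take the upper limit in $s_2$, then the lower limit in $s_1$, and then let $\eta\to0$. This gives $\limsup V\le\liminf E$.

Next fix $l>0$. For large $s_2$ choose $s_1$ with $K(s_2)-K(s_1)=l$. By \eqref{window}, eventually $\int_{s_1}^{s_2}k\|y\|^2\le c_1$, with $c_1$ independent of $l$. So $\|y(s)\|^2\le c_1/l$ at some $s\in[s_1,s_2]$. Applying \eqref{window} on $[s,s_2]$ gives
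\[
E(s_2)\le V(s)+c_2l^{-1/2}+o(1)\qquad(s_2\to+\infty),
\]
with $c_2$ independent of $l$. Hence $\limsup E\le\limsup V$, and $E$ converges.

Now \eqref{window} shows that, for each fixed $l$,
\begin{equation}\label{vanish}
\int_{s_1}^{s_2}(\Delta+k\|y\|^2)\to0\quad\text{as }s_1\to+\infty\text{ with }0\le K(s_2)-K(s_1)\le l .
\end{equation}
Suppose $v\ne0$. Take $l=a\|v\|^2/(2c)$ and define $\tilde s_n$ by $K(\tilde s_n)-K(s_n)=l$. By \eqref{persist} and \eqref{vanish}, $\varphi\ge\|v\|^2/3$ on $[s_n,\tilde s_n]$ for large $n$. Then $\int_{s_n}^{\tilde s_n}k\|y\|^2\ge l\|v\|^2/9$, which contradicts \eqref{vanish}. So $x^*$ is the only weak cluster point.
\end{proof}

\begin{theorem}\label{thm:strong}
If $1+\Lambda(t)=\mathcal O(k(t))$, then $\|x(t)-x^*\|\to0$ for every solution of \eqref{sys}.
\end{theorem}

\begin{proof}
If $\Lambda\to+\infty$, then $k\|y\|^2=o(\Lambda)$ by Theorem \ref{thm:rate}, and the claim follows. If $\Lambda$ is bounded, then $k$ eventually lies between two positive constants. So $B=k/\epsilon\to+\infty$ and $K\to+\infty$. Then \eqref{vanish} gives $\int_s^{s+1}\|y\|^2\to0$. Together with $y'\in L^2$, this gives $y\to0$.
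\end{proof}

\begin{remark}
Besides a bounded $K$, \cite[Theorem 4.2]{ZHF} assumes $\rho>0$, a nondecreasing $\beta$, and a strict form of \eqref{sc}. Theorem \ref{thm:weak} needs none of these.
\end{remark}

\section{Unbounded dual trajectories}\label{sec:dual}

All our examples have the form
\begin{equation}\label{diag}
\mathcal X=\mathcal Y=\ell^2,\qquad A=\mathrm{diag}(2^{-i})_{i\ge1},\qquad b=Av,\qquad f(x)=\frac12\sum_ih_i(x_i-v_i)^2,
\end{equation}
where $v\in\ell^2$ and $(h_i)$ is bounded and nonnegative. The only saddle point is $(x^*,\lambda^*)=(v,0)$. In particular, the Lagrangian gap $\mathcal L_0(x,\lambda^*)-\mathcal L_0(x^*,\lambda^*)$ equals $f(x)-f(x^*)$.

We always start from zero positions and velocities. The $i$th coordinate of the trajectory is then $v_i$ times the solution, with zero initial data, of the scalar system
\begin{equation}\label{scalar}
x''+ax'+B(\epsilon+\sigma\nu)x=\sigma B(\nu-\mu),\qquad \lambda''+a\lambda'=\sigma B(z-1).
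\end{equation}
Here $\sigma=2^{-i}$, $h=h_i$, $\nu=h/\sigma+\rho\sigma$, $z=x+\theta x'$ and $\mu=\lambda+\theta\lambda'$.

\begin{lemma}\label{lem:scalar}
Suppose $\epsilon>0$, and let $(x,\lambda)$ solve \eqref{scalar} with zero initial data. Put $N=\sqrt{1+\xi}\,\nu+\theta\sigma u$ and
\[
R(s)=\theta\max_{[0,s]}\sigma B|x|+\sigma N(s)\Big(\frac1\theta\int_0^s\frac{B_\theta}\epsilon\Big)^{1/2}.
\]
Then
\begin{gather}
\max\{1,\theta\sqrt k\}\,|x|\le N,\label{xbound}\\
\lambda(s)\le-\sigma\int_0^se^{-a(s-\tau)}u(\tau)\,d\tau+\frac{R(s)}a,\qquad
\mu(s)\le-\frac{\sigma u(s)}a+2\theta R(s).\label{lbound}
\end{gather}
\end{lemma}

\begin{proof}
Let
\[
F=\frac{\theta^2}2B(\epsilon+\sigma\nu)x^2+\frac{z^2+\xi x^2}2+\frac{(\mu-\nu)^2+\xi(\lambda-\nu)^2}2+\frac\theta2\int_0^sB_\theta\epsilon x^2 .
\]
By \eqref{scalar},
\[
F'=\frac\theta2\Big(\theta\big(B(\epsilon+\sigma\nu)\big)'-2B(\epsilon+\sigma\nu)+B_\theta\epsilon\Big)x^2-\xi\theta(x'^2+\lambda'^2)-\theta\sigma B(\mu-\nu).
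\]
The coefficient of $x^2$ is nonpositive, because $\theta B'=B-B_\theta$ and $\epsilon'\le0$. So $F'\le\theta\sigma B\sqrt{2F}$, and therefore $\sqrt{2F}\le N$. Since $x+\theta x'=z$ and $x(0)=0$, we also have $|x(s)|\le\max_{[0,s]}|z|\le N(s)$. This proves \eqref{xbound}, and shows that $\theta\int_0^sB_\theta\epsilon x^2\le N^2$.

Integrating the second equation of \eqref{scalar} gives
\[
\lambda'+a\lambda+\sigma u=\sigma\Big(\theta Bx+\int_0^sB_\theta x\Big).
\]
By the Cauchy--Schwarz inequality, the right side is at most $R(s)$ in absolute value. As $R$ is nondecreasing, this gives the bound on $\lambda$, and also $\lambda\ge-(\sigma u+R)/a$. The bound on $\mu$ follows from $\mu=\theta(\lambda'+a\lambda)-\xi\lambda$ and $\theta-\xi/a=1/a$.
\end{proof}

\begin{theorem}\label{thm:dual}
Let $(\beta,\epsilon)$ be any admissible pair with $\Lambda(t)\to+\infty$, and let $\omega(t)>0$ tend to zero. There is a problem \eqref{diag} with $f=0$ whose trajectory from zero initial data satisfies
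\[
\limsup_{t\to+\infty}\frac{\|\lambda(t)\|^2}{\omega(t)\Lambda(t)}=+\infty .
\]
\end{theorem}

\begin{proof}
The hypothesis forces $\epsilon>0$ and $u\to+\infty$. Choose $s_n\to+\infty$ with $(\epsilon u)(s_n)=\Lambda(s_n)$. For a constant $\delta>0$ to be fixed, and for large $n$, let $\sigma_n=2^{-i_n}$ satisfy
\[
\delta/2\le\sigma_n\sqrt{U(s_n)/\epsilon(s_n)}\le\delta .
\]
Consider \eqref{scalar} with $\sigma=\sigma_n$ and $h=0$. For large $n$ we have $N(s_n)\le2\theta\sigma_nu(s_n)$. By \eqref{xbound} and \eqref{basic}, $\theta B|x|\le N\sqrt{U/(\theta\epsilon)}$. Also $\int_0^sB_\theta/\epsilon\le U(s)/\epsilon(s)$. Hence
\[
R(s_n)\le4\delta\sqrt\theta\,\sigma_nu(s_n).
\]
Since $U'\le U/\theta$, we have $U\ge e^{-1/\theta}U(s_n)$ on $[s_n-1,s_n]$. So the integral in \eqref{lbound} at $s=s_n$ is at least $\frac12e^{-a-1/\theta}u(s_n)$ for large $n$. Fix $\delta$ small, depending only on $a$ and $\theta$. Then there are $c,c'>0$ such that, for large $n$,
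\[
-\lambda(s_n)\ge c\,\sigma_nu(s_n)\ge c'\sqrt{\Lambda(s_n)} .
\]
Pass to a subsequence for which the $i_n$ are distinct and $\sum_n\omega(s_n)^{1/2}<+\infty$. Set $v_{i_n}=\omega(s_n)^{1/4}$, and set the other coordinates of $v$ to zero. Then $v\in\ell^2$, and the trajectory of \eqref{diag} satisfies $\|\lambda(s_n)\|^2\ge c'^2\omega(s_n)^{1/2}\Lambda(s_n)$.
\end{proof}

\begin{corollary}\label{cor:iff}
For an admissible pair with $t^2\beta(t)\to+\infty$, the following are equivalent.
\begin{itemize}
\item[(a)] $\sup_{t\ge t_0}\epsilon(t)\int_{t_0}^t\tau\beta(\tau)\,d\tau<+\infty$.
\item[(b)] For every problem \eqref{prob} with $\Omega\ne\emptyset$, every trajectory of \eqref{sys} is bounded.
\item[(c)] For every such problem, every trajectory converges weakly to a point of $\Omega$.
\end{itemize}
The equivalence of (a) and (b) does not need $t^2\beta(t)\to+\infty$.
\end{corollary}

\begin{proof}
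Theorems \ref{thm:rate} and \ref{thm:weak} show that (a) implies (b) and (c). The uniform boundedness principle shows that (c) implies (b). If (a) fails, then (b) fails by Theorem \ref{thm:dual} with $\omega=1/(1+\Lambda)$.
\end{proof}

\begin{remark}\label{rem:mono}
If $\beta$ is nondecreasing, then $u\le B/2$. By \eqref{basic}, condition (a) then says exactly that $k$ is bounded. So for $\beta\epsilon=c/t^2$ and nondecreasing $\beta$, the rates have no logarithm, and $x(t)\to x^*$ by Theorem \ref{thm:strong}. The pair $\beta=(\ln t)^2/t^2$, $\epsilon=c/(\ln t)^2$ has the same product and is admissible for large $t_0$. For this pair $\Lambda\sim\frac c3\ln t$, and the multiplier can be unbounded.
\end{remark}

\section{Lower bounds for a prescribed rescaled regularization parameter}\label{sec:prod}

We now fix the product $\beta\epsilon$, hence $k$ and $K$, and choose its two factors. The construction alternates between two phases. In the first, $\epsilon$ is constant and the multiplier grows. In the second, $\beta$ grows as fast as \eqref{sc} allows, and the multiplier pushes $x$ away from $x^*$.

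\begin{theorem}\label{thm:prod}
Let $(\beta_0,\epsilon_0)$ be an admissible pair with $K(t)\to+\infty$. Let $t_n\to+\infty$, let $\omega_n>0$ tend to zero, and put $k_n=\max\{1,k(t_n)\}$. There are an admissible pair with $\beta\epsilon=\beta_0\epsilon_0$, a problem \eqref{diag}, and times $\tau_n\in[t_n,et_n]$ with the following property. For the trajectory from zero initial data, the three numbers
\[
\tau_n^2\beta(\tau_n)\big(f(x(\tau_n))-f(x^*)\big),\qquad
\big(\tau_n^2\beta(\tau_n)\|Ax(\tau_n)-b\|\big)^2,\qquad
k_n\|x(\tau_n)-x^*\|^2,
\]
divided by $\omega_nK(\tau_n)$, tend to $+\infty$ along a common subsequence.
\end{theorem}

\begin{proof}
\emph{Step 1: the pair.} Since $K\to+\infty$, we have $k>0$. The function $e^{-s/\theta}k$ is the product of $\epsilon_0$ and the nonincreasing function $e^{-s/\theta}t^2\beta_0$. Hence
\[
m(s)=s/\theta-\ln k(s)
\]
is nondecreasing and tends to $+\infty$. Let $\Psi\in C^1(\mathbb R)$ satisfy $0\le\Psi'\le1$, $\Psi(m(0))=0$ and $\Psi(+\infty)=+\infty$. Put
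\[
\epsilon=e^{-\Psi(m)},\qquad B=k/\epsilon .
\]
Then $B_\theta=\theta Bm'(1-\Psi'(m))\ge0$. So this is an admissible pair with the prescribed product.

We now choose $\Psi$. Fix $\gamma\in(0,1)$. Let $s_n=\ln(t_n/t_0)$ and $K_n=K(s_n)$, and define $r_n<s_n$ by $K(r_n)=(1-\gamma)K_n$. Put
\[
Q_n=\sqrt{\gamma k_nK_n/\theta},\qquad m_n=s_n/\theta-\ln Q_n .
\]
By $\theta k'\le k$, the number $k(r_n)e^{(s_n-r_n)/\theta}$ is at least $k(s_n)$ and at least $\theta^{-1}\int_{r_n}^{s_n}k=\gamma K_n/\theta$. For large $n$ it is therefore at least $Q_n$, which means that $m(r_n)\le m_n$. Since $m(r_n)\to+\infty$, we can pass to a subsequence such that
\[
m(r_{n+1})\ge\max\{m_n,m(s_n+1)\}+3,\qquad s_{n+1}/s_n\to+\infty,
\]
and such that $K_n/k_n$ is either bounded or tends to $+\infty$. Let $\Psi'$ be continuous with values in $[0,1]$, equal to $0$ on the intervals $[m(r_n),m_n]$, and equal to $1$ at distance at least one from their union. Then $\Psi(+\infty)=+\infty$.

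Write $\epsilon_n=\epsilon(r_n)$ and $Z_n(s)=\max\{k(s),Q_ne^{(s-s_n)/\theta}\}$. On $[r_n,s_n+1]$, the difference $\Psi(m)-\Psi(m(r_n))$ lies between $(m-m_n)_+-1$ and $(m-m_n)_+$. On $[0,r_n]$ we have $\epsilon\ge\epsilon_n$. Consequently
\begin{equation}\label{shape}
\epsilon_nB\le Z_n\ \text{ on }[0,s_n+1],\qquad \epsilon_nB\ge Z_n/e\ \text{ on }[r_n,s_n+1].
\end{equation}
If $s\le s_n+1$ and $B_\theta(s)\ne0$, then $m(s)\le m_n+1$, and so $\epsilon(s)\ge\epsilon_n/e$.

In Steps 1 and 2, $n$ is large, and the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\alpha,\theta,\rho,\gamma,k(0)$. By \eqref{basic}, $k\lesssim K_n$ on $[0,s_n]$ and $k\lesssim k_n$ on $[s_n,s_n+1]$. Thus $k_n\lesssim Q_n\lesssim K_n$ and $K(s_n+1)\lesssim K_n$. Integrating \eqref{shape} gives
\begin{equation}\label{mass}
\epsilon_nu(s_n)\gtrsim K_n,\qquad \epsilon_nU(s_n+1)\lesssim K_n,\qquad
\int_0^{s_n+1}\frac{B_\theta}\epsilon\le\frac{eU(s_n+1)}{\epsilon_n}\lesssim\frac{K_n}{\epsilon_n^2}.
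\end{equation}

\emph{Step 2: one coordinate.} Let $\delta\in(0,1]$. Consider \eqref{scalar} with $\sigma=2^{-i_n}$ and $h$ chosen so that
\[
\frac{\delta\epsilon_n}{2\sqrt{K_n}}\le\sigma\le\frac{\delta\epsilon_n}{\sqrt{K_n}},\qquad h=\delta\sigma\sqrt{k_n}.
\]
Then $h\lesssim1$ and $\nu\lesssim\delta\sqrt{k_n}$. By \eqref{mass}, $N(s_n+1)\lesssim\delta\sqrt{K_n}$ and $\sigma u(s_n)\gtrsim\delta\sqrt{K_n}$. For $s\le s_n$ we have $k_ne^{(s-s_n)/\theta}\le\max\{1,k(s)\}$. So \eqref{shape} gives
\begin{equation}\label{coupling}
\sigma B\lesssim\delta\sqrt{\max\{1,k\}}\ \text{ on }[0,s_n],\qquad \sigma B\asymp\delta\sqrt{k_n}\ \text{ on }[s_n,s_n+1].
\end{equation}
Let $X=\max_{[s_n,s_n+1]}|x|$. From \eqref{xbound}, \eqref{mass} and \eqref{coupling},
\[
R(s_n+1)\lesssim\delta^2\sqrt{K_n}+\delta\sqrt{k_n}\,X .
\]
By \eqref{lbound}, there are $c_1,c_2,\delta_0>0$, independent of $n$ and $\delta$, such that for $\delta\le\delta_0$,
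\[
\nu-\mu\ge c_1\delta\sqrt{K_n}-c_2\delta\sqrt{k_n}\,X\qquad\text{on }[s_n,s_n+1].
\]
Let $\chi\ge0$ be a translate of a fixed smooth function of integral one, supported in $(s_n,s_n+1)$. On this interval $B(\epsilon+\sigma\nu)\lesssim k_n$. Testing the first equation of \eqref{scalar} against $\chi$ gives
\[
\int\chi\,\sigma B(\nu-\mu)=\int\big(\chi''-a\chi'+B(\epsilon+\sigma\nu)\chi\big)x\lesssim k_nX .
\]
The last two displays and \eqref{coupling} imply $\delta^2\sqrt{k_nK_n}\lesssim k_nX$. Together with \eqref{xbound}, we have shown
\begin{equation}\label{excursion}
X\gtrsim\delta^2\sqrt{K_n/k_n},\qquad |x(s_n)|\lesssim\delta\sqrt{K_n/k_n}.
\end{equation}

\emph{Step 3: conclusion.} If $K_n/k_n\to+\infty$, take $\delta=\delta_0$ and let $\bar s_n$ be a point of $[s_n,s_n+1]$ where $|x|=X$. If $K_n/k_n$ is bounded, use \eqref{excursion} to fix $\delta\le\delta_0$ such that $|x(s_n)|\le1/2$ for all large $n$, and take $\bar s_n=s_n$. In both cases there is $c>0$, independent of $n$, with
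\[
k_n(x(\bar s_n)-1)^2\ge cK_n .
\]
By \eqref{coupling} and the choice of $h$, the numbers $(\sigma B(x-1))^2$ and $\frac12Bh(x-1)^2$ at $\bar s_n$ are also at least $cK_n$, after decreasing $c$.

Pass to a subsequence with distinct $i_n$ and $\sum_n\omega_n^{1/2}<+\infty$. In \eqref{diag}, let $v_{i_n}=\omega_n^{1/4}$ and let $h_{i_n}$ be the number $h$ of Step 2. Set all other $v_i$ and $h_i$ to zero. At $\tau_n=t_0e^{\bar s_n}$, each of the three numbers in the statement is a sum of nonnegative contributions of the coordinates. Coordinate $i_n$ contributes at least $c\,\omega_n^{1/2}K_n$. Since $K(\bar s_n)\lesssim K_n$, the proof is complete.
\end{proof}

Given a positive function $\omega(t)\to0$, we may take $\omega_n=\sup_{t\ge t_n}\omega(t)$. So, for every product with $K\to+\infty$, the bound $o(K)$ of Theorem \ref{thm:rate} cannot be replaced by $\mathcal O(\omega K)$ for all admissible pairs. This holds separately for the gap, objective and feasibility terms of $\Theta$. In particular, a bounded $K$ is the weakest condition on the product alone that guarantees the fast rates. For the critical product we obtain the following.

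\begin{corollary}\label{cor:log}
Let $c>0$. For every admissible pair with $\beta\epsilon=c/t^2$ and every solution of \eqref{sys}, the three functions
\[
t^2\beta\big(\mathcal L_0(x,\lambda^*)-\mathcal L_0(x^*,\lambda^*)\big),\qquad \big(t^2\beta\|Ax-b\|\big)^2,\qquad \|x-x^*\|^2
\]
are $o(\ln t)$. Conversely, let $\omega(t)>0$ tend to zero and let $-2<p<1/\theta-2$. There are such a pair, with $\beta(t)\ge t^p$ for large $t$, and a trajectory of a problem \eqref{diag} for which none of the three functions is $\mathcal O(\omega(t)\ln t)$.
\end{corollary}

\begin{proof}
The first claim is contained in Theorem \ref{thm:rate}. For the second, apply Theorem \ref{thm:prod} to $\beta_0=t^{1/\theta-2}$ and $\epsilon_0=ct^{-1/\theta}$. In its proof choose $\gamma$ with $(1-\gamma)/\theta>p+2$. Here $m(s)=s/\theta-\ln c$, $r_n=(1-\gamma)s_n$, and $m_n\le m(s_n)$ for large $n$. So, for large $s$, $\Psi'(m(s))=1$ outside the intervals $[(1-\gamma)s_n-\theta,s_n+\theta]$. As $s_{n+1}/s_n\to+\infty$, these cover a fraction at most $\gamma+o(1)$ of $[0,s]$. Hence $t^2\beta=ce^{\Psi(m)}\ge t^{(1-\gamma)/\theta-o(1)}$.
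\end{proof}

With $\rho>0$, this example meets all the hypotheses of \cite[Theorem 2.2(ii)]{ZHF}. If $\theta<1/2$, it can be chosen with $\beta(t)\to+\infty$. By Remark \ref{rem:mono}, the three functions are bounded whenever $\beta$ is nondecreasing.

\begin{corollary}\label{cor:strong}
Fix the product of an admissible pair, and suppose $K(t)\to+\infty$.
\begin{itemize}
\item[(i)] If $K(t)=\mathcal O(k(t))$, then $x(t)\to x^*$ strongly for every admissible pair with this product, every problem with $\Omega\neq\emptyset$, and all initial data.
\item[(ii)] Otherwise, there are an admissible pair with this product and a problem \eqref{diag} whose primal trajectory from zero initial data is unbounded.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) follows from Theorem \ref{thm:strong} and $\Lambda\le K$. In case (ii), there are $t_n\to+\infty$ with $K(t_n)/k_n\to+\infty$. Apply Theorem \ref{thm:prod} with $\omega_n=k_n/K(t_n)$.
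\end{proof}

\begin{remark}
The products $c/t^r$ with $0<r<2$ fall under (i) whenever they come from an admissible pair. The product $(\ln t)/t^2$, with $t_0$ large, satisfies the hypotheses of \cite[Theorem 5.1]{ZHF} and falls under (ii). So the lower limit in that theorem cannot be replaced by a limit. Yet the same product gives strong convergence for every problem when $\beta=t^p$ with $-2<p\le1/\theta-2$, by Theorem \ref{thm:strong}.
\end{remark}

\begin{remark}\label{rem:unc}
The lower bound in Corollary \ref{cor:log} needs the constraint. Suppose $A=0$, $b=0$ and $k\equiv c$. The primal equation does not involve $\theta$, so we may replace $\theta$ by some $\tilde\theta\in(1/a,\theta)$ and omit $H_0$ from $E$. Then $B-\tilde\theta B'\ge(1-\tilde\theta/\theta)B$, and \eqref{identity} gives $E'\le c_2-c_1E$ with $c_1>0$. Thus $x$ and $t^2\beta\,g(x)$ are bounded for every admissible pair.
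\end{remark}

\begin{remark}
The proofs of Theorems \ref{thm:dual} and \ref{thm:prod} use only $\xi\ge0$, so they also hold for $\theta=1/(\alpha-1)$. Our upper bounds use $\xi>0$, and we do not claim them in that boundary case. For an individual pair, we have proved Theorem \ref{thm:rate} sharp for the multiplier. For the gap and the feasibility violation, we have proved it sharp in the worst case over pairs with a given product.
\end{remark}

\appendix
\section{Some auxiliary results}

The first lemma is a quantitative form of \cite[Lemma 6]{HHF}.

\begin{lemma}\label{lem:A1}
Let $R:[0,T]\to\mathcal Y$ and $n:[0,T]\to[0,+\infty)$ be continuous. If $\|R(s)+\int_0^snR\|\le c$ on $[0,T]$, then $\|R\|\le2c$ on $[0,T]$.
\end{lemma}

\begin{proof}
Put $J=\int_0^snR$ and $F=R+J$. Then $J'=n(F-J)$, so $J(s)=\int_0^sn(\tau)e^{-\int_\tau^sn}F(\tau)\,d\tau$. Hence $\|J\|\le c$ and $\|R\|\le2c$.
\end{proof}

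\begin{lemma}\label{lem:A2}
For all $r,\delta>0$ there is $\eta>0$ such that $\|v\|\le r$ and $g(v)+\|Av-b\|\le\eta$ imply $\ip{x^*}{v-x^*}\ge-\delta$.
\end{lemma}

\begin{proof}
Otherwise there is a bounded sequence with $g(v_n)\to0$, $Av_n\to b$ and $\ip{x^*}{v_n-x^*}<-\delta$. A weak cluster point $v$ lies in $S$ and satisfies $\ip{x^*}{v-x^*}\le-\delta$. This contradicts $x^*=\mathrm{Proj}_S0$.
\end{proof}

\end{document}
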